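# ON THE HAUSDORFF DISTANCE BETWEEN A SMOOTH PLANAR CONVEX SET AND A RANDOM CONVEX HULL: A SHORT PROOF OF THE GUMBEL LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a planar convex body with $C^2$ boundary of positive curvature. Sample $n$ independent points from a density on $K$ that behaves like a power of the distance to the boundary, and let $\Delta_n$ be the Hausdorff distance between $K$ and their convex hull. We give a short, self-contained proof that $\Delta_n$, suitably normalized, has a Gumbel limit. The proof consists of integrating one renewal identity for the first empty cap. The explicit normalization of Bräker, Hsing and Bingham (1998) follows under their regularity condition, together with a logarithmic rate condition that their proof uses but their statement omits. The rate condition is automatic for uniform samples under their curvature assumptions. An example shows that it cannot be dropped in general, and we determine exactly when their formula holds.

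*Keywords:* Random convex hull; Hausdorff distance; Gumbel distribution; random covering; renewal identity

AMS Subject Classification: Primary 60D05; Secondary 52A22, 60G70

## 1. Introduction

The convex hull $K_n$ of a sample $\boldsymbol X_1,\dots,\boldsymbol X_n$ is the simplest estimator of the convex set $K\subset\mathbb R^2$ from which the sample is drawn. Its worst error is the Hausdorff distance

$$\Delta_n=\max_{\boldsymbol x\in K}\operatorname{dist}(\boldsymbol x,K_n).$$

A *cap of height* $\tau$ is the set of points of $K$ within distance $\tau$ of a given supporting line. Since the Hausdorff distance between compact convex sets is the uniform distance between their support functions,

$$\Delta_n\le\tau\iff\text{every cap of height }\tau\text{ contains a sample point.}\tag{1}$$

The study of $K_n$ goes back to Rényi and Sulanke (1963). For uniform samples from a smooth planar body, Bárány (1989) found that $E\Delta_n$ is of order $(\log n/n)^{2/3}$, and Dümbgen and Walther (1996) gave almost sure bounds. The Gumbel limit is the main theorem of Bräker, Hsing and Bingham (1998), cited below as BHB. Their proof discretizes the directions and applies a blocking argument. It takes four propositions and seven lemmas, and adapts results of O'Brien (1987) and Hsing (1994). We know of no other proof in that generality.

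Calka *et al.* (2009) obtained extreme-value results for Poisson samples in a ball. Calka and Yukich (2023) have announced results for uniform samples from smooth bodies in all dimensions, whose proofs we have not seen. For samples on the boundary of $K$, see Glasauer and Schneider (1996) and Sonnleitner (2025), who use covering theorems of Janson.

We too read (1) as a covering problem, a link with convex hulls that appears already in Jewell and Romano (1982). Our tools come from the theory of random intervals. The renewal structure of the uncovered set is due to Mandelbrot (1972); see also Fitzsimmons *et al.* (1985). For conditioning on the first uncovered point, see Shepp (1972) and Janson (1983), and for integrating against an equilibrium measure, see Kahane (1990). What is added here is that, for caps, an asymptotic equilibrium measure can be written down explicitly. A single expectation then gives the limit law, with no blocking, mixing estimates, higher moments or Poisson approximation theorem.

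Section 2 contains the theorem of BHB (Theorem 1), two examples, and a version free of regularity and rate conditions (Theorem 2). Section 3 contains the proofs. The polygonal and moving-boundary results of BHB are not considered.

## 2. Asymptotic distribution of $\Delta_n$

The following assumptions hold throughout. The boundary $\partial K$ is a $C^2$ curve of length $L$ with curvature $\kappa>0$. (BHB also require $\kappa$ to have a bounded derivative.) Let $\boldsymbol c(t)$ be its counterclockwise arc-length parameterization, extended periodically to $\mathbb R$, and let $\boldsymbol e_2(t)$ be the inner unit normal. The $\boldsymbol X_i$ are independent with law $F$ on $K$, whose density $f$ satisfies

$$f(\boldsymbol c(t)+h\boldsymbol e_2(t))/h^\alpha\to g(t)\qquad(h\downarrow0)\tag{2}$$

uniformly in $t$, where $\alpha>-1$ and $g$ is continuous and positive.

We keep the constants of BHB. With $B$ the beta function, they are

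$$\gamma=\frac1{3+2\alpha},\qquad\lambda(t)=\frac{\sqrt{\kappa(t)}}{g(t)},\qquad\lambda_0=\max\lambda,\qquad c_0=\frac{\lambda_0}{2\sqrt2\,B(1/2,\alpha+1)}.$$

Denote the caps and their masses by

$$C_t=C_t(\tau)=\{\boldsymbol x\in K:\langle\boldsymbol x-\boldsymbol c(t),\boldsymbol e_2(t)\rangle\le\tau\},\qquad m(t,\tau)=F(C_t(\tau)).$$

Lemma 1 below shows that, uniformly in $t$ as $\tau\downarrow0$,

$$m(t,\tau)\sim\beta(t)\tau^{1/(2\gamma)},\qquad\beta(t):=\frac{\gamma\lambda_0}{c_0\lambda(t)}.\tag{3}$$

The regularity condition of BHB asks for a bounded sequence $\nu_n\ge0$ such that

$$(\log n)^{\nu_n}\int_0^L\exp\Big\{-\gamma_n\Big(\frac{\lambda_0}{\lambda(t)}-1\Big)\log n\Big\}g(t)\,\mathrm dt\to\mu\in(0,\infty),\tag{$*$}$$

where $\gamma_n=\gamma+(1-\gamma-\nu_n)\log\log n/\log n$. The rate condition is that, uniformly in $t$,

$$m(t,\tau)=\beta(t)\tau^{1/(2\gamma)}\big(1+o(1/|\log\tau|)\big).\tag{$**$}$$

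Put $c_n=c_0\gamma_n/\gamma$ and

$$\tau_n(x)=n^{-2\gamma}\big((c_n\log n)^{2\gamma}+x(\log n)^{2\gamma-1}\big).$$

**Theorem 1.** *Under $(*)$ and $(**)$,*

$$\lim_{n\to\infty}P\{\Delta_n\le\tau_n(x)\}=\exp(-d_1\mathrm e^{-d_2x}),\qquad x\in\mathbb R,\tag{4}$$

*where $d_1=c_0^{1-\gamma}\mu/(1+\alpha)$ and $d_2=1/(2c_0^{2\gamma})$.*

**Remark.** Condition $(**)$ is absent from the statement in BHB, but it is used in their equation (32). There $m$ is replaced by its leading term inside $(1-m)^{n-1}$. As $nm$ is of order $\log n$, that step is valid precisely when the relative error is $o(1/\log n)$. Example 2 shows that the statement is false if the condition is simply left out.

The condition is mild. By Lemma 1(d), it holds if the error in (2) is uniformly $o(1/|\log h|)$ and $\kappa$ and $g$ have modulus of continuity $o(1/|\log\delta|)$. Any Hölder bounds suffice.

**Example 1.** Let $F$ be uniform and let $\kappa$ have a bounded derivative. Then $(**)$ holds, so $(*)$ alone gives (4). For the unit disc, $\gamma=1/3$, $\nu_n=0$, $\mu=2$ and $c_0=\pi/(4\sqrt2)$. This yields the values $d_1=(\pi/2)^{2/3}$ and $d_2=(2/\pi)^{2/3}$ found by BHB.

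**Example 2.** On the unit disc, let

$$f(\boldsymbol x)=g_0\Big(1+\frac1{\log(\mathrm e/h)}\Big),\qquad h=1-|\boldsymbol x|,$$

where $g_0$ is the normalizing constant. All the hypotheses stated in BHB hold, with $\alpha=0$, $g\equiv g_0$ and $\nu_n=0$. A cap of height $\tau$ meets the circle of radius $1-h$ in an arc of length

$$2(1-h)\arccos\frac{1-\tau}{1-h}=\sqrt{8(\tau-h)}\,(1+O(\tau)).$$

Multiply by $f$, substitute $h=\tau v$ and integrate. Dominated convergence gives

$$m(t,\tau)=\beta\tau^{3/2}\Big(1+\frac{1+o(1)}{|\log\tau|}\Big).\tag{5}$$

At the end of Section 3 we deduce that the limit in (4) is then $\exp(-\mathrm e^{-1/2}d_1\mathrm e^{-d_2x})$. Thus even replacing $o$ by $O$ in $(**)$ would make Theorem 1 false.

**Exact centring.** Neither $(*)$ nor $(**)$ is needed if the true cap masses are kept. Define

$$W_n(\tau)=\frac{n\tau^{\alpha+1}}{\alpha+1}\int_0^Lg(t)\,\mathrm e^{-nm(t,\tau)}\,\mathrm dt,\qquad a_n=\frac{2c_0^{2\gamma}}{n^{2\gamma}(\log n)^{1-2\gamma}}.$$

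**Theorem 2.** *Assume only that $\partial K$ is $C^2$ with positive curvature and that (2) holds. Let $d\in(0,\infty)$ and $b_n\sim(c_0\log n/n)^{2\gamma}$. Then*

$$\lim_{n\to\infty}P\{\Delta_n\le b_n+a_ny\}=\exp(-d\,\mathrm e^{-y})\quad\text{for all }y\in\mathbb R\tag{6}$$

*if and only if $W_n(b_n)\to d$. Such a sequence $(b_n)$ exists for every $d$.*

Since $\tau_n(x)=\tau_n(0)+a_nd_2x$, this settles every case admitted by the hypotheses stated in BHB. Formula (4) holds exactly when $W_n(\tau_n(0))\to d_1$. It always holds after the centring $\tau_n(0)$ is multiplied by a suitable deterministic factor $1+o(1)$.

## 3. Proofs of Theorems 1 and 2

Write $A\asymp A'$ if $A/A'$ is bounded away from $0$ and $\infty$, and put

$$\ell=3\sqrt{\tau/\min\kappa}.$$

This will be an upper bound for the width of a cap. Because lines have $F$-measure zero, $m(t,\tau)$ and $F(C_t\setminus C_s)$ are continuous in their arguments.

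The main step is Proposition 1. It uses elementary facts about caps (Lemma 1) and a renewal identity (Lemma 2), which are proved directly after it. Proposition 2 describes how $W_n$ changes with $\tau$, and the theorems then follow by substitution.

**Proposition 1.** *If $\tau=\tau(n)\asymp(\log n/n)^{2\gamma}$, then*

$$P\{\Delta_n\le\tau\}-\mathrm e^{-W_n(\tau)}\to0.$$

*Proof.* First replace the sample by a Poisson process $\Pi$ with intensity $nF$, where $n$ need not be an integer. Call $t$ *vacant* if $C_t$ contains no point of $\Pi$. The vacant set is open, since it is defined by finitely many strict inequalities that are continuous in $t$. Put

$$q(t)=\frac{n\tau^{\alpha+1}g(t)}{\alpha+1},\qquad p(t)=\mathrm e^{-nF(C_t)},\qquad p(s,t)=\mathrm e^{-nF(C_t\setminus C_s)}.$$

Thus $p(t)$ is the probability that $t$ is vacant, and $W_n(\tau)=\int_0^Lq(t)p(t)\,\mathrm dt$. We have $\ell q(t)\asymp\log n$ and, by (3), $nF(C_t)\asymp\log n$. Hence, uniformly in $t$,

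$$\ell q(t)\to\infty,\qquad p(t)\to0,\qquad\ell q(t)p(t)\to0.\tag{7}$$

Take an interval $[t_0,t_1]$, which may depend on $n$, with $0<t_1-t_0\le L-\ell$. Let $\sigma$ be the infimum of the vacant points in $[t_0,\infty)$, with $\inf\emptyset=\infty$. By Lemma 2,

$$p(t)=E[\,p(\sigma,t);\ \sigma<t\,],\qquad t_0<t\le t_1.\tag{8}$$

Define

$$G(t)=\exp\Big\{-\int_t^{t_1}q(v)p(v)\,\mathrm dv\Big\},$$

so that $G'(t)=q(t)G(t)p(t)$ and $G(t_1)=1$. Integrate (8) against $q(t)G(t)\,\mathrm dt$ plus a unit mass at $t_1$. This gives

$$1-G(t_0)+p(t_1)=E[\,\phi(\sigma);\ \sigma<t_1\,],\tag{9}$$

where

$$\phi(s)=\int_s^{t_1}q(t)G(t)p(s,t)\,\mathrm dt+p(s,t_1).$$

We claim that $\phi\to1$ uniformly on $[t_0,t_1)$. By Lemma 1(c) and (7), $p(s,s+z/q(s))\to\mathrm e^{-z}$ uniformly in $s$ and in bounded $z\ge0$. The same lemma bounds this quantity by $\mathrm e^{-\delta z}$ for $0\le z\le\ell q(s)$, with a fixed $\delta>0$. Therefore, uniformly for $s\le r\le s+\ell$,

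$$p(s,r)=\mathrm e^{-q(s)(r-s)}+o(1),\qquad\int_s^rq(s)p(s,t)\,\mathrm dt=1-\mathrm e^{-q(s)(r-s)}+o(1).$$

Now take $r=\min(s+\ell,t_1)$. On $[s,r]$ we have $q(t)\sim q(s)$ by the uniform continuity of $g$, and $G(t)\sim G(r)$ by (7). So

$$\int_s^rq(t)G(t)p(s,t)\,\mathrm dt=G(r)\big(1-p(s,r)\big)+o(1).\tag{10}$$

If $r=t_1$, then (10) is the claim. Otherwise $r=s+\ell$, and for $t\in[r,t_1]$ the caps $C_s$ and $C_t$ are disjoint by Lemma 1(b). For these $t$ we have $p(s,t)=p(t)=o(1)$. The integral over $[r,t_1]$ therefore equals $1-G(r)$, and

$$\phi(s)=G(r)+\big(1-G(r)\big)+o(1).$$

This proves the claim.

Consequently (9) reads

$$P\{[t_0,t_1]\text{ contains a vacant point}\}=P\{\sigma<t_1\}=1-G(t_0)+o(1).$$

By (7), this probability is $o(1)$ for the interval $[L-\ell,L]$, and is $1-\mathrm e^{-W_n(\tau)}+o(1)$ for $[0,L-\ell]$. Hence $\Pi$ meets every cap with probability $\mathrm e^{-W_n(\tau)}+o(1)$.

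To return to a sample of size $n$, let $N_\pm$ be Poisson variables with means $n_\pm=n\pm n^{2/3}$, independent of $\boldsymbol X_1,\boldsymbol X_2,\dots$. The first $N_\pm$ points form a Poisson process with intensity $n_\pm F$, and $P\{N_-\le n\le N_+\}\to1$ by Chebyshev's inequality. Adding points preserves the event in (1), so

$$\mathrm e^{-W_{n_-}(\tau)}+o(1)\le P\{\Delta_n\le\tau\}\le\mathrm e^{-W_{n_+}(\tau)}+o(1).$$

Since $n^{2/3}m(t,\tau)\to0$ uniformly, $W_{n_\pm}(\tau)\sim W_n(\tau)$. Both bounds are therefore $\mathrm e^{-W_n(\tau)}+o(1)$. $\square$

**Lemma 1.** *The following hold for small $\tau$. The estimates are as $\tau\downarrow0$ and are uniform in the other variables.*

(a) *For $0\le\tau'<\tau$,*

$$m(t,\tau)-m(t,\tau')\sim\beta(t)\big(\tau^{1/(2\gamma)}-(\tau')^{1/(2\gamma)}\big).$$

(b) *If $r\le s\le t\le r+L-\ell$, then $C_r\cap C_t\subset C_s$. If also $t-r\ge\ell$, then $C_r\cap C_t=\emptyset$.*

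(c) *For $0<t-s\le\ell$, the ratio*

$$\frac{(\alpha+1)F(C_t\setminus C_s)}{g(s)\tau^{\alpha+1}(t-s)}$$

*is bounded away from $0$. It tends to $1$ if $(t-s)/\ell\to0$.*

(d) *The relative error in (3) is $O(\tau+\omega(\ell)+\eta(\tau))$, where $\omega$ is a modulus of continuity for $\kappa$ and $g$, and $\eta(\tau)$ is the supremum of the error in (2) over all $t$ and $0<h\le\tau$.*

*Proof.* Every cap lies in the strip of points of $K$ within distance $\tau$ of $\partial K$. On this strip use the normal coordinates $\boldsymbol c(u)+h\boldsymbol e_2(u)$, with $u$ taken modulo $L$ and $0\le h\le\tau$. The area element is $(1-h\kappa(u))\,\mathrm du\,\mathrm dh$, so by (2),

$$\mathrm dF=(1+o(1))\,g(t)h^\alpha\,\mathrm du\,\mathrm dh\qquad\text{for }|u-t|\le\ell.\tag{11}$$

Let $\theta$ be the angle of the tangent, so that $\theta'=\kappa$. The $u$-derivative of $\boldsymbol c(u)+h\boldsymbol e_2(u)$ is $1-h\kappa(u)$ times the unit tangent. The height of this point above the tangent line at $\boldsymbol c(t)$ is thus

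$$Y=h+\int_t^u(1-h\kappa(v))\sin(\theta(v)-\theta(t))\,\mathrm dv.$$

It increases strictly as $u$ moves away from $t$ in either direction, until $|\theta(u)-\theta(t)|=\pi$. For $0<|u-t|\le\ell$, the same formula gives

$$Y-h\sim\tfrac12\kappa(t)(u-t)^2,\qquad\partial_uY\sim\kappa(t)(u-t)\sim-\partial_tY.\tag{12}$$

In particular, $Y>\tau$ at $u=t\pm\ell/2$. The section of $C_t$ at depth $h$ is therefore an interval

$$t\in[u_-(t),u_+(t)]\subset(t-\ell/2,\ t+\ell/2),$$

which shrinks to $\{t\}$ as $\tau\downarrow h$. Put $\rho=\sqrt{2(\tau-h)_+/\kappa(t)}$. For $h<\tau$ the endpoints solve $Y=\tau$, so (12) and implicit differentiation give

$$u_\pm-t\sim\pm\rho,\qquad\partial_\tau u_\pm\sim\pm\frac1{\kappa(t)\rho}=\pm\partial_\tau\rho,\qquad\partial_tu_\pm\to1.\tag{13}$$

(a) By (13), the increase of $u_+-u_-$ between heights $\tau'$ and $\tau$ is asymptotic to that of $2\rho$. Now use (11) and

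$$g(t)\int_0^\infty2\rho\,h^\alpha\,\mathrm dh=\frac{2\sqrt2\,B(3/2,\alpha+1)}{\lambda(t)}\,\tau^{\alpha+3/2}=\beta(t)\tau^{1/(2\gamma)},$$

where the last step uses $B(3/2,\alpha+1)=\gamma B(1/2,\alpha+1)$.

(b) The sections of all three caps lie in $(r-\ell/2,t+\ell/2)$. This interval has length at most $L$, so they may be treated as intervals of the real line. Both endpoints of a section increase with the index of the cap, by (13), which gives the inclusion. Disjointness follows from $|u_\pm(t)-t|<\ell/2$.

(c) By (13), the section of $C_t\setminus C_s$ at depth $h<\tau$ has length

$$\min\{u_+(t)-u_+(s),\ u_+(t)-u_-(t)\}\sim\min\{t-s,\ 2\rho\}.$$

By (11), with $h=\tau v$, the ratio is asymptotic to

$$(\alpha+1)\int_0^1v^\alpha\min\Big\{1,\ \frac{\sqrt{8\tau(1-v)/\kappa(t)}}{t-s}\Big\}\,\mathrm dv.$$

Both assertions follow, since $\ell\asymp\sqrt\tau$.

(d) The relative error in the first relation of (12), and hence in $u_+-u_-\sim2\rho$, is $O(\tau+\omega(\ell))$. That in (11) is $O(\tau+\omega(\ell)+\eta(\tau))$. Integrate as in (a). $\square$

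**Lemma 2.** *In the notation of the proof of Proposition 1, identity (8) holds for all large $n$.*

*Proof.* Fix $t\in(t_0,t_1]$. Let $D_k$ consist of the $2^k+1$ equally spaced points from $t_0$ to $t$, and let $\sigma_k$ be the first vacant one, or $\infty$ if there is none.

For $s\in D_k$, the event $\{\sigma_k=s\}$ depends only on the points of $\Pi$ in the caps $C_r$ with $r\in D_k$, $r\le s$. By Lemma 1(b), these caps miss $C_t\setminus C_s$. On that event, $t$ is vacant exactly when $\Pi$ has no point in $C_t\setminus C_s$. Since vacancy of $t$ forces $\sigma_k\le t$, independence gives

$$p(t)=\sum_{s\in D_k}P\{\sigma_k=s\}\,p(s,t)=E[\,p(\sigma_k,t);\ \sigma_k\le t\,].$$

The vacant set is open. Hence $\sigma_k\to\sigma$ if $\sigma<t$, and $\sigma_k=\infty$ for every $k$ otherwise. Bounded convergence gives (8). $\square$

**Proposition 2.** *If $b_n\sim(c_0\log n/n)^{2\gamma}$ and $W_n(b_n)\to d\in(0,\infty)$, then $W_n(b_n+a_ny)\to d\,\mathrm e^{-y}$ for every $y\in\mathbb R$.*

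*Proof.* Let $\tau=(k\log n/n)^{2\gamma}$ with $k\asymp1$. Then $n\tau^{\alpha+1}=n^\gamma(k\log n)^{1-\gamma}$. By (3), the integrand of $W_n(\tau)$ satisfies

$$q(t)p(t)=n^{\gamma-k\beta(t)+o(1)}\tag{14}$$

uniformly in $t$. As $a_n/b_n\sim2/\log n$, both $b_n$ and $b_n+a_ny$ correspond to $k\to c_0$. For each $\epsilon>0$, the set where $\lambda_0/\lambda(t)>1+\epsilon$ therefore contributes $o(1)$ to both $W_n(b_n)$ and $W_n(b_n+a_ny)$.

By Lemma 1(a) and the mean value theorem,

$$n\big(m(t,b_n+a_ny)-m(t,b_n)\big)\to\frac{c_0\beta(t)}{\gamma}\,y=\frac{\lambda_0}{\lambda(t)}\,y$$

uniformly in $t$. So the ratio of the two integrands tends uniformly to $\exp\{-y\lambda_0/\lambda(t)\}$. Let $n\to\infty$ and then $\epsilon\downarrow0$. $\square$

*Proof of Theorem 1.* Take $b_n=\tau_n(0)=(c_n\log n/n)^{2\gamma}$. By $(**)$, uniformly in $t$,

$$nm(t,b_n)=\gamma_n\frac{\lambda_0}{\lambda(t)}\log n+o(1).\tag{15}$$

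Also $nb_n^{\alpha+1}\mathrm e^{-\gamma_n\log n}=c_n^{1-\gamma}(\log n)^{\nu_n}$, by the definition of $\gamma_n$. Hence $(*)$ gives

$$W_n(b_n)\sim\frac{c_0^{1-\gamma}}{\alpha+1}(\log n)^{\nu_n}\int_0^L\exp\Big\{-\gamma_n\Big(\frac{\lambda_0}{\lambda(t)}-1\Big)\log n\Big\}g(t)\,\mathrm dt\to d_1.\tag{16}$$

Since $\tau_n(x)=b_n+a_nd_2x$, Propositions 1 and 2 give (4). $\square$

*Proof of Theorem 2.* If $W_n(b_n)\to d$, then (6) follows from Propositions 1 and 2. The converse follows from Proposition 1 with $\tau=b_n$.

For existence, note that $\beta$ is continuous with minimum $\gamma/c_0$. By (14), $W_n((k\log n/n)^{2\gamma})$ tends to $\infty$ for fixed $k\in(0,c_0)$, and to $0$ for fixed $k>c_0$. As $W_n$ is continuous, the equation $W_n(b)=d$ has a root for all large $n$. A root nearest to $(c_0\log n/n)^{2\gamma}$ is asymptotic to that number, and serves as $b_n$. $\square$

*Completion of Example 2.* At $b_n=\tau_n(0)$ we have $n\beta b_n^{3/2}\sim\frac13\log n$ and $|\log b_n|\sim\frac23\log n$. By (5), the right side of (15) gains an extra term $1/2$. The calculation (16) then gives $W_n(b_n)\to\mathrm e^{-1/2}d_1$, and Theorem 2 yields the limit asserted in the example.

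## References

BÁRÁNY, I. (1989). Intrinsic volumes and $f$-vectors of random polytopes. *Math. Ann.* **285**, 671–699.

BRÄKER, H., HSING, T. AND BINGHAM, N. H. (1998). On the Hausdorff distance between a convex set and an interior random convex hull. *Adv. Appl. Prob.* **30**, 295–316.

CALKA, P., SCHREIBER, T. AND YUKICH, J. E. (2009). Brownian limits, local limits, extreme value and variance asymptotics for convex hulls in the ball. Preprint, hal-00442653.

CALKA, P. AND YUKICH, J. E. (2023). Fluctuations of random convex hulls. Lecture slides, Banff International Research Station, workshop 23w5075.

DÜMBGEN, L. AND WALTHER, G. (1996). Rates of convergence for random approximations of convex sets. *Adv. Appl. Prob.* **28**, 384–393.

FITZSIMMONS, P. J., FRISTEDT, B. AND SHEPP, L. A. (1985). The set of real numbers left uncovered by random covering intervals. *Z. Wahrsch. verw. Gebiete* **70**, 175–189.

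GLASAUER, S. AND SCHNEIDER, R. (1996). Asymptotic approximation of smooth convex bodies by polytopes. *Forum Math.* **8**, 363–377.

HSING, T. (1994). On the asymptotic distribution of the area outside a random convex hull in a disk. *Ann. Appl. Prob.* **4**, 478–493.

JANSON, S. (1983). Random coverings of the circle with arcs of random lengths. In *Probability and Mathematical Statistics: Essays in Honour of Carl-Gustav Esseen*. Uppsala University.

JEWELL, N. P. AND ROMANO, J. P. (1982). Coverage problems and random convex hulls. *J. Appl. Prob.* **19**, 546–561.

KAHANE, J.-P. (1990). Recouvrements aléatoires et théorie du potentiel. *Colloq. Math.* **60/61**, 387–411.

MANDELBROT, B. B. (1972). Renewal sets and random cutouts. *Z. Wahrsch. verw. Gebiete* **22**, 145–157.

O'BRIEN, G. L. (1987). Extreme values for stationary and Markov sequences. *Ann. Prob.* **15**, 281–291.

RÉNYI, A. AND SULANKE, R. (1963). Über die konvexe Hülle von $n$ zufällig gewählten Punkten. *Z. Wahrsch. verw. Gebiete* **2**, 75–84.

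SHEPP, L. A. (1972). Covering the line with random intervals. *Z. Wahrsch. verw. Gebiete* **23**, 163–170.

SONNLEITNER, M. (2025). A limit theorem for Hausdorff approximation by random inscribed polytopes. Preprint, arXiv:2508.16442.
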